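\documentclass[11pt, a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[breaklinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}[1]{\mathrm{I}[#1]}
\newcommand{\score}{\operatorname{sc}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}
\numberwithin{equation}{section}

\begin{document}

\title[What an honest league can decide]{What an honest league can decide: Seeding and qualification for balanced knockout playoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In 2018 Hegarty, Martinsson and Wedin asked whether a round-robin can be followed by a knockout, drawn in any way other than uniformly at random, so that the whole tournament is symmetric and ``honest'', meaning that nobody can ever gain by losing a match. We study this for knockouts with a fixed bracket and no byes. If all $n$ players enter the knockout, we show that the answer is no, whatever the first phase may be. If $s$ players are first eliminated, by a league played in random order, we characterize all the honest rules. For league rules which ignore the players' names we then find a threshold at $s=\log_2 n$. When $s\le(1-\varepsilon)\log_2 n$, the probability that precisely the best $n-s$ players qualify tends to zero, even if the better player wins every match. When $s\ge(1+\varepsilon)\log_2 n$, an honest rule can keep this probability bounded away from zero, and can make it $1-O((\log n)/s)$. This holds for all doubly monotonic match probabilities with a fixed gap at the cut, using $O(\log n)$ iterations of round-robin. Finally, when at least a fixed fraction of the players qualify from a single round-robin, we determine up to a constant factor the worst-case cost of honesty in league points. If half of them qualify, it is $\Theta(n^{2/3})$ wins per qualifier.
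\end{abstract}

\maketitle

\section{Introduction}\label{sect:intro}

On the last evening of the group phase in the women's badminton doubles at the 2012 Olympics, spectators watched some of the best players in the world serve repeatedly into the net. Four pairs, all of them already sure of a quarter-final place, had worked out that defeat would bring a more convenient draw. All four were disqualified. The format which tempted them is among the most common in sport. A first phase decides who takes part in a knockout and who meets whom there, so a player's results influence not only his own fate but also the identity of his future opponents.

Hegarty, Martinsson and Wedin \cite{HMW} set up a general framework for such problems. Following Schwenk \cite{Sch}, they let player $i$ beat player $j$ with a fixed probability $p_{ij}$. They call a tournament \emph{honest} if, whatever these probabilities are, no player can ever raise his chance of overall victory by losing a match. Their main results concern specially designed tournaments which are honest and symmetric, yet favour a weaker player. In their closing section they return to the two-phase format. They point out that a round-robin followed by Schwenk's cohort randomized seeding need not be honest, while a uniformly random draw makes the round-robin pointless. They leave open whether any other way of making the draw is symmetric and honest.

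Other earlier work on this format is mostly discouraging; see \cite{Cs} for an account of the area. Pauly \cite{Pau} proved an impossibility theorem, under a number of side conditions, for round-robin groups from which two players advance. Vong \cite{Von}, in a model where the players choose their effort and advance according to their rank within a group, showed that manipulation is excluded if and only if just one player qualifies from each group. That remedy is expensive. If $2k$ players are split at random into $k$ groups, then the best $k$ can all qualify only if they land in different groups, which has probability at most $2^k/\binom{2k}{k}$.

We therefore allow arbitrary randomized rules, and ask how much an honest first phase can contribute to each of its two tasks:
\par - \emph{seeding}, that is, arranging the qualifiers in the bracket, and
\par - \emph{qualification}, that is, making sure that the right players are there.

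\noindent The answers are quite different. Throughout, there are $n$ players, of whom $k$ enter a knockout with a fixed bracket and no byes, and the other $s=n-k$ are eliminated. Here is a guide to the paper.

\begin{itemize}
\item Section \ref{sect:defi} contains the definitions. In particular, a \emph{league tournament} is one whose first phase consists of iterations of round-robin, played in random order, with a draw that depends only on the final table of results.

\item Section \ref{sect:seeding} settles the question from \cite{HMW}. If $s=0$, then no result in an honest first phase, however adaptive that phase is, can have any influence on the draw, and symmetry forces the draw to be uniform (Theorem \ref{thm:noseed}). For any $s$, a league tournament is honest if and only if the probability of each bracket is non-decreasing in the results of each of its participants (Theorem \ref{thm:char}). Thus this probability cannot depend on any match between two of them.

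\item Section \ref{sect:best} contains our main result, Theorem \ref{thm:main}. In an honest league tournament which ignores the players' names, the best $k$ players qualify with probability at most $s2^s/(k+1)$ when there are no upsets at all. This tends to zero if $s\le(1-\varepsilon)\log_2n$. In the other direction, we construct such tournaments in which the probability is bounded away from zero once $s\ge(1+\varepsilon)\log_2n$, and is $1-O((\log n)/s)$ in general. Here the matrix $(p_{ij})$ is doubly monotonic, $p_{k,k+1}-\frac12$ is bounded away from zero, and $O(\log n)$ iterations are played. For $n=2k$, the exponentially small probability offered by separate groups thus becomes $1-O((\log n)/n)$.

\item Section \ref{sect:points} compares honest league tournaments with the usual practice of taking the $k$ highest scorers in a single round-robin. For $k$ at least a fixed fraction of $n$, Theorem \ref{thm:points} gives the smallest possible worst-case loss in total score, up to a constant factor.

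\item Section \ref{sect:final} discusses the assumptions and some open problems.
\end{itemize}

Our constructions borrow two devices from the theory of \emph{impartial selection} \cite{AFPT, HM}, in which nobody may influence his own chance of being chosen. One is to keep some candidates in reserve, like the default winner of Holzman and Moulin \cite{HM}. The other is to sacrifice a random sample in order to assess everyone else \cite{BNV, CCP}. The constraint is different in our setting. A player may help himself by winning, but he must not be able to use a defeat to choose his company.

\section{Formal Definitions}\label{sect:defi}

We first recall the model of \cite{HMW}. Let $\mathcal{M}_n$ be the set of matrices $P=(p_{ij})\in[0,1]^{n\times n}$ with $p_{ij}+p_{ji}=1$. Let $\mathcal{D}_n$ consist of the \emph{doubly monotonic} ones, for which $p_{ij}$ is non-increasing in $i$ and non-decreasing in $j$. For $P\in\mathcal{D}_n$ the best $k$ players are $[k]=\{1,\dots,k\}$. A \emph{tournament} is a randomized algorithm which arranges a bounded number of matches, one at a time, and then names a winner. Each match between $i$ and $j$ is won by $i$ with probability $p_{ij}$, independently of the past. We write $\pi_i(P)$ for the probability that $i$ wins the tournament. Permutations $\sigma$ of $[n]$ act on matrices, and on the other objects below, by renaming the players.

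\medskip\noindent{\sc Symmetry:} A tournament is \emph{symmetric} if $\pi_{\sigma(i)}(\sigma P)=\pi_i(P)$ for all $i$, $\sigma$ and $P\in\mathcal{M}_n$.

\medskip\noindent{\sc Honesty:} Consider a state in which a match involving $i$ has just been announced. The state includes all results and all lots drawn so far. Let $\pi_i^+(P)$ and $\pi_i^-(P)$ be the probabilities that $i$ wins the tournament if he wins, respectively loses, this match, with later matches governed by $P$. The tournament is \emph{honest} if $\pi_i^+(P)\ge\pi_i^-(P)$ for every such state and every $P\in\mathcal{M}_n$.

\medskip\noindent{\sc Two-phase tournaments:} Let $k$ be a power of two with $2\le k\le n$, and put $s=n-k$. A \emph{bracket} on one player is just that player. A bracket on $2^h$ players is an unordered pair of brackets on disjoint sets of $2^{h-1}$ players, whose winners meet in a final. The set $S(B)$ of players in a bracket $B$ is its \emph{field}. There are $k!/2^{k-1}$ brackets with a given field of size $k$. We write $w_i(B,P)$ for the probability that $i$ wins $B$, which is zero if $i\notin S(B)$. A \emph{two-phase tournament} has an arbitrary first phase, which ends by announcing a bracket on $k$ players. The winner of that bracket wins the tournament.

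\medskip\noindent{\sc League tournaments:} A \emph{league tournament} is a two-phase tournament of the following kind. Each pair of players meets $N$ times, and these matches are played in a uniformly random order. The \emph{table} $R=(r_{ij})$ records the number $r_{ij}$ of times $i$ beat $j$. After the last league match, a bracket is drawn from a distribution $\mu_R$. We call the tournament \emph{anonymous} if $\mu_{\sigma R}(\sigma B)=\mu_R(B)$ always holds. This implies symmetry. Since $\mu_R$ may ignore part of the table, it can for example imitate a random division into groups.

\medskip
A table $R'$ is an \emph{improvement of $R$ for $i$} if it arises by turning one of $i$'s defeats into a win. The next notion will be used throughout.

\begin{definition}
Let $A\subseteq[n]$. A non-negative function $g$ on tables is \emph{carried by $A$} if $g(R')\ge g(R)$ whenever $R'$ is an improvement of $R$ for a player outside $A$.
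\end{definition}

A function carried by $A$ is carried by every superset of $A$, and sums and products of functions carried by $A$ are carried by $A$. Moreover, \emph{such a function does not depend on any match between two players outside $A$}, because changing the result in either direction is an improvement for one of them.

\section{Seeding}\label{sect:seeding}

The results of this section rest on the fact that a player's hopes may be pinned on one single bracket. We postpone its proof to the end of the section.

\begin{lemma}\label{lem:isolate}
Let $B$ be a bracket on $k$ players and let $i\in S(B)$. There is a $P\in\mathcal{M}_n$ such that $w_i(B,P)=1$, while $w_i(B',P)=0$ for every other bracket $B'$ on $k$ players.
\end{lemma}

\begin{theorem}\label{thm:noseed}
Consider an honest two-phase tournament with $k=n$. Whenever a first-phase match is announced, the conditional distribution of the bracket is the same for both of its outcomes and for all $P$. If the tournament is also symmetric, then the bracket is uniformly distributed for every $P$.

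These conclusions hold even if $\pi_i^+(P)\ge\pi_i^-(P)$ is required only for matrices which are doubly monotonic after renaming the players.
\end{theorem}

\begin{proof}
We show, by downward induction on $l$, that in any state in which exactly $l$ first-phase matches have been completed, the conditional distribution of the bracket does not depend on $P$. This is clear when $l$ is the maximum possible number of such matches.

Suppose it holds for $l+1$, and that match number $l+1$ has just been announced, with $i$ as one of the contestants. Let $\mu^+$ and $\mu^-$ be the distributions of the bracket if $i$ wins and if he loses. By induction they do not depend on $P$. With $\nu=\mu^+-\mu^-$, we have
\[
\Phi(P):=\pi_i^+(P)-\pi_i^-(P)=\sum_B\nu(B)\,w_i(B,P).
\]
Let $G$ be the group of permutations fixing $i$. All positions in a bracket are equivalent, so $G$ acts transitively on the brackets with field $[n]$. Hence
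\[
\sum_{\sigma\in G}w_i(B,\sigma P)=\sum_{\sigma\in G}w_i(\sigma^{-1}B,P)
\]
is the same for all $B$. Since $\sum_B\nu(B)=0$, we get $\sum_{\sigma\in G}\Phi(\sigma P)=0$. For $P\in\mathcal{D}_n$ every term of this sum is non-negative, so $\Phi(P)=0$.

Now $\Phi$ is a polynomial in $(p_{ab})_{a<b}$, and $\mathcal{D}_n$ contains a neighbourhood in $\mathcal{M}_n$ of the matrix $p_{ab}=\frac12+\frac{b-a}{2n}$. Thus $\Phi$ vanishes identically, and Lemma \ref{lem:isolate} gives $\mu^+=\mu^-$. So the distribution of the bracket in the present state does not depend on $P$. Any other state with $l$ completed matches leads, by lots alone, either to a state of this kind or to the announcement of the bracket. This completes the induction and proves the first assertion.

In particular, the bracket has the same distribution $\mu$ for all $P$. If the tournament is symmetric then, for $\sigma\in G$ and all $P$,
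\[
0=\pi_i(\sigma P)-\pi_i(P)=\sum_B\big(\mu(\sigma B)-\mu(B)\big)w_i(B,P).
\]
By Lemma \ref{lem:isolate}, $\mu$ is invariant under $G$, and hence uniform.
\end{proof}

So a first phase can only matter if it eliminates somebody. For leagues we can say exactly what is then permitted.

\begin{theorem}\label{thm:char}
A league tournament is honest if and only if, for every bracket $B$, the function $R\mapsto\mu_R(B)$ is carried by $[n]\setminus S(B)$.
\end{theorem}

\begin{proof}
Suppose the condition holds. The loser of a knockout match cannot win the tournament, so we need only consider a league match, involving $i$ say. Condition on the results of all the other league matches, past and future. The two outcomes of the present match give tables $R$ and $R'$, where $R'$ is an improvement of $R$ for $i$. His gain from winning is
\begin{equation}\label{eq:gain}
\sum_{B:\ i\in S(B)}\big(\mu_{R'}(B)-\mu_R(B)\big)\,w_i(B,P),
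\end{equation}
and each term is non-negative.

Conversely, suppose the tournament is honest. Let $i\in S(B)$ and let $R'$ be an improvement of $R$ for $i$. As the order of play is random, there is a state in which the only league match left is the one that decides between $R$ and $R'$. Hence \eqref{eq:gain} is non-negative for every $P$. The matrix from Lemma \ref{lem:isolate} yields $\mu_{R'}(B)\ge\mu_R(B)$.
\end{proof}

\begin{remark}
The first half of the proof works for any order of play fixed in advance. It gives the stronger form of honesty from \cite[Section 6]{HMW}, in which a player knows even the future league results. If that form is assumed, the second half needs no random order either. Also, by continuity, nothing changes if one only admits matrices with $0<p_{ij}<1$, under which every table has positive probability.
\end{remark}

One consequence is that accurate qualification leaves almost no room for seeding.

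\begin{corollary}\label{cor:noseed}
In an anonymous and honest league tournament, $\mu_R(B)\le 2^{k-1}/k!$ for all $R$ and $B$. Hence, if some set $S$ is the field with probability at least $1-\varepsilon$, then the bracket is within total variation distance $\varepsilon$ of a uniformly random bracket on $S$.
\end{corollary}

\begin{proof}
Form $R^*$ from $R$ by letting the members of $S(B)$ win all their matches against non-members. By Theorem \ref{thm:char}, $\mu_R(B)\le\mu_{R^*}(B)$. If $\sigma$ moves only members of $S(B)$, then $\sigma R^*$ and $R^*$ differ only within $S(B)$, so
$\mu_{R^*}(\sigma B)=\mu_{\sigma R^*}(\sigma B)=\mu_{R^*}(B)$. Thus all $k!/2^{k-1}$ brackets on $S(B)$ are equally likely at $R^*$, which proves the bound. It follows that no bracket on $S$ is more likely than under the uniform draw on $S$. The total variation distance is therefore the probability that the field is not $S$.
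\end{proof}

It remains to prove the lemma. We use the standard description of a knockout by a binomial tree; see for example \cite{VW}.

\begin{proof}[Proof of Lemma \ref{lem:isolate}]
Once a bracket on $k=2^h$ players has been played, we obtain a rooted tree on its field. The root is the winner, and the parent of any other player is the one who knocked him out. By induction on $h$, this tree has $\binom hd$ vertices at depth $d$. It also determines the bracket. Indeed, the losing finalist is the only child of the root whose subtree has $k/2$ vertices, and deleting the edge between them leaves the trees of the two halves.

Fix such a tree $\tau$ for $B$, with root $i$, and let $d(v)$ be the depth of $v$. Define $P$ by making the following results certain:
\par - a parent in $\tau$ beats his child;
\par - in any other pair from $S(B)$ with different depths, the deeper player wins;
\par - players outside $S(B)$ beat players in $S(B)$.

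\noindent Give the remaining pairs arbitrary, certain results. When $B$ is played it produces $\tau$, so $w_i(B,P)=1$.

Suppose $i$ also wins $B'$, with tree $\tau'$ and depths $d'(v)$. Every member of $S(B')$ is reached from $i$ by a sequence of wins, so $S(B')=S(B)$. Nobody beats a player more than one level below him in $\tau$, so $d'(v)\ge d(v)$ for all $v$. The two trees have the same sum of depths, whence $d'=d$. Each edge of $\tau'$ is thus a win over a player one level further down in $\tau$, and the only such wins are the edges of $\tau$. So $\tau'=\tau$ and $B'=B$.
\end{proof}

\section{Qualifying the Best Players}\label{sect:best}

From now on $s\ge1$, and we care only about who is eliminated. An \emph{elimination rule} assigns to each table $R$ a probability distribution $(f_E(R))$ on the $s$-element sets $E\subseteq[n]$. We call it \emph{honest} if $f_E$ is carried by $E$, for every $E$. By Theorem \ref{thm:char}, every honest league tournament has an honest elimination rule. Conversely, an honest elimination rule followed by a uniform draw among the survivors is an honest league tournament. It can be made anonymous by renaming the players uniformly at random before the rule is applied.

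Suppose for the moment that $N=1$. For $L\subseteq X\subseteq[n]$, we say that $L$ is \emph{closed in $X$} if no member of $L$ beat a member of $X\setminus L$. The sets closed in $X$ form a chain under inclusion, since otherwise there would be two players neither of whom beat the other. If some $s$-element set is closed in $[n]$, then it is plainly the one which ought to be eliminated. But the rule ``eliminate that set if it exists, and otherwise draw lots'' is not honest in general. A player whose win creates the closed set thereby destroys all the other fields to which he belongs. We now show how close to this ideal an honest rule can come. Put
\[
\varphi(\rho)=\prod_{i=1}^{\infty}(1-\rho^i),
\]
which is positive and continuous for $0\le\rho<1$.

\begin{theorem}\label{thm:main}
(i) Let $p_{ij}=1$ for all $i<j$. In any anonymous and honest league tournament, with any $N$, the probability that the field is $[k]$ is at most $s2^s/(k+1)$.

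(ii) There are numbers $c(n,s)$ with the following properties. For each odd $N$ there is an anonymous and honest league tournament in which, for every $P\in\mathcal{D}_n$, the field is $[k]$ with probability at least
\[
c(n,s)-ks\exp\big(-2N(p_{k,k+1}-\tfrac12)^2\big).
\]
For an absolute constant $K$ we have $c(n,s)\ge1-K(\log n)/s$. Moreover, for each fixed $\alpha>1$, we have $c(n,s)\ge\varphi(1/\alpha)-o(1)$ as $n\to\infty$ with $s\ge\alpha\log_2n$.
\end{theorem}

For $s=1$ the bound in (i) is $2/n$, and it is attained by eliminating the loser of a uniformly chosen league match. Note that the rules in (ii) do not depend on $P$.

\subsection{Too few eliminations}

The next lemma says that an honest rule judges each player as if on a sample of at most $s$ of his results. In the language of \cite{GLMWZ}, his probability of elimination is a conical junta.

\begin{lemma}\label{lem:junta}
Let $f$ be an honest elimination rule with $N=1$. Let $v\in[n]$ and $U\subseteq[n]\setminus\{v\}$. Fix all results except those of $v$ against $U$, and record the latter by $x\in\{0,1\}^U$, where $1$ is a win for $v$. Then the probability $q(x)$ that $v$ is eliminated satisfies
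\[
q(x)=q(\mathbf 1)+\sum_{E\not\ni v}d_E(x),\qquad\text{where } d_E(x)=f_E(\mathbf 1)-f_E(x).
\]
Each $d_E$ depends only on the coordinates in $E\cap U$, and $0\le d_E\le f_E(\mathbf 1)$.
\end{lemma}

\begin{proof}
The identity follows from $q=1-\sum_{E\not\ni v}f_E$. If $v\notin E$ then, being carried by $E$, the function $f_E$ is non-decreasing in $x$ and does not depend on $v$'s results against $U\setminus E$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Restricting the elimination rule to tables with all $r_{ij}\in\{0,N\}$, we may assume that $N=1$. Let $R_0$ be the table in which the lower-numbered player always wins, and let $c$ be the probability that the field is $[k]$ at $R_0$. Change $R_0$ by deciding all matches within $[k+1]$ by fair coins. Only $s$ players are eliminated, so some $v\in[k+1]$ is now eliminated with overall probability at most $s/(k+1)$.

Apply Lemma \ref{lem:junta} with $U=[k+1]\setminus\{v\}$, for any fixed results within $U$. Each $d_E$ is non-negative and depends on at most $s$ coordinates. So for uniformly random $x$ we have $d_E(\mathbf 0)\le2^s\,\E\, d_E(x)$, and hence $q(\mathbf 0)\le2^s\,\E\, q(x)$.

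On the other hand, at $x=\mathbf 0$ the field is $U$ with probability exactly $c$. Indeed, this probability does not depend on the results within $U$, and if they are transitive then the table is a renaming of $R_0$. Thus $c\le q(\mathbf 0)$. Averaging over the results within $U$ gives $c\le2^ss/(k+1)$.
\end{proof}

\subsection{A rule with reserves}

Let $N=1$. The plan is to climb the chain of closed sets from the bottom until $s$ players have been collected. Honesty requires that, whenever we stop, the reason for stopping can be read off from the results of those who are eliminated. If the reason is that the next closed set is too large, then we must eliminate some witnesses to this fact. About $\log_2n$ of them will do, by a random version of the halving argument for dominating sets in tournaments \cite{Erd}. To leave room for the witnesses, we hold some players in reserve.

There is one further obstacle. The search for witnesses can take too long, and the small probability of this depends on matches between players who may later qualify. We will add extra stopping probability, which we call ballast, so that this dependence cancels exactly.

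A \emph{ticket} is a pair $(A,g)$, where $A\subseteq[n]$ and $g$ is a function carried by $A$. Its \emph{weight} at the table $R$ is $g(R)$.

\begin{lemma}\label{lem:tickets}
Let $\emptyset\ne Y\subseteq[n]$, let $t\ge1$ be an integer and put $\varepsilon=(n+1)2^{-t}$. There are three finite families of tickets $(A,g)$ with $|A|\le t+2$, called \emph{complete}, \emph{overrun} and \emph{ballast} tickets, such that at every table:
\par (a) the complete and overrun tickets have total weight $1$;
\par (b) the overrun and ballast tickets have total weight $\varepsilon$;
\par (c) each complete ticket has $|A|\le t$ and comes with a fixed element $v\in A\cap Y$, and if its weight is positive then $v$ belongs to every non-empty set closed in $Y$.
\end{lemma}

\begin{proof}
Let $a=(v_1,\dots,v_l)$ be a sequence of distinct members of $Y$, with $1\le l\le t$. We also write $a$ for the set of its terms. Put $Y_0=Y$, let $Y_i$ consist of the members of $Y$ who lost to all of $v_1,\dots,v_i$, and put $Y(a)=Y_l$. Define
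\[
\omega(a)=\prod_{i=0}^{l-1}\frac1{|Y_i|}
\]
if each term of $a$ beat all the later ones, and $\omega(a)=0$ otherwise. Call $a$ \emph{final} if $Y(a)=\emptyset$ or $l=t$. With $\ind{\cdot}$ denoting an indicator, the tickets are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|l|}\hline
Family & One for each & Set & Weight\\ \hline\hline
complete & $a$ & $a$ & $\omega(a)\,\ind{Y(a)=\emptyset}$\\ \hline
overrun & $a$ with $l=t$, and $u$ & $a\cup\{u\}$ & $\omega(a)\,\ind{u=\min Y(a)}$\\ \hline
ballast & $a$ with $l=t$, and $u<u'$ & $a\cup\{u,u'\}$ & $\omega(a)\,\ind{u=\min Y(a),\ u'\in Y(a)}$\\
ballast & $a$ & $a$ & $\omega(a)\,2^{l-t}\,\ind{a\text{ is final}}$\\
ballast & (a single ticket) & $\emptyset$ & $(n-|Y|)\,2^{-t}$\\ \hline
\end{tabular}
\end{center}
An improvement for a player outside $a$ leaves the results within $a$ unchanged, and its only possible effect on a set $Y_i$ is to remove that player. Hence each weight is carried by the set listed beside it.

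Choose $v_{i+1}$ uniformly from $Y_i$, for $i=0,1,\dots$, until the sequence is final. Each final sequence $a$ is obtained with probability $\omega(a)$, which proves (a). On average, a member of a non-empty set $Y_i$ beat $(|Y_i|-1)/2$ of the other members. Thus $2^i(|Y_i|+1)$ is a martingale until the process stops, and
\[
\sum_{a\text{ final}}\omega(a)\,2^l\big(|Y(a)|+1\big)=|Y|+1.
\]
A final sequence with $Y(a)\neq\emptyset$ has $l=t$, so division by $2^t$ gives
\[
\sum_{a\text{ final}}\omega(a)\big(|Y(a)|+2^{l-t}\big)=(|Y|+1)2^{-t}.
\]
The left side is the total weight of the tickets in the second, third and fourth rows above. Adding the fifth row proves (b).

For (c), take $v=v_l$. Suppose that $\omega(a)>0$, and that $C$ is closed in $Y$ and does not contain $v$. The earlier terms of $a$ beat $v$, so they lie outside $C$ too. Therefore $C\subseteq Y(a)$. If the complete ticket has positive weight, this forces $C=\emptyset$.
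\end{proof}

Now fix $\rho\in(0,1)$ and an integer $t$ such that $\varepsilon=(n+1)2^{-t}<1$ and $m:=s-t-2\ge0$. We need one more procedure. To \emph{grow} a set $Z\subseteq X$ with $|Z|\le m+1$ means to add to it, repeatedly, the lowest-numbered member of $X\setminus Z$ who lost to someone in $Z$. We stop when $|Z|=m+1$, or earlier if $Z$ is closed in $X$.

\medskip\noindent{\sc The Reserve Rule:} Once the table is known, proceed as follows.

\smallskip\emph{Step 1:} Make each player a \emph{reserve} with probability $\rho$, independently. Let $D$ be the set of reserves and let $X=[n]\setminus D$. Let $\emptyset=L_0\subsetneq L_1\subsetneq\cdots$ be all the sets closed in $X$. For $L\subseteq X$, let $D(L)$ be the set of reserves who lost to at least one member of $L$. Call $L$ \emph{full} if $|L|+|D(L)|\ge s$.

\smallskip\emph{Step 2:} Go through stages $j=0,1,\dots$, stopping as soon as a set is marked. Stage $j$ is only ever entered with $|L_j|\le m$. It uses the tickets for $Y=X\setminus L_j$, and consists of the first of the following cases which applies.
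\begin{itemize}
\item[(A)] $L_j$ is full. Mark $L_j$ together with the $s-|L_j|$ lowest-numbered members of $D(L_j)$.
\item[(B)] $L_j=X$. Mark $L_j$.
\item[(C)] $|L_{j+1}|>m$. Draw one complete or overrun ticket $(A,g)$, each with probability equal to its weight. If it is an overrun ticket, mark $L_j\cup A$. If it is complete, with fixed element $v$, grow $L_j\cup\{v\}$ to a set $Z$ and mark $Z\cup A$.
\item[(D)] $|L_{j+1}|\le m$. Draw at most one overrun or ballast ticket $(A,g)$, each with probability equal to its weight. If it is an overrun ticket, mark $L_j\cup A$. If it is a ballast ticket, mark $L_{j+1}\cup A$. With the remaining probability $1-\varepsilon$, go on to stage $j+1$.
\end{itemize}

\emph{Step 3:} The marked set has at most $m+t+2=s$ members. Eliminate them, together with as many of the lowest-numbered other players as are needed to make $s$ in all.

\begin{proposition}\label{prop:honest}
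The Reserve Rule is honest.
\end{proposition}

\begin{proof}
We may fix $D$, since it is chosen independently of the table. The eliminated set contains the marked set and is determined by it. So it suffices to list the ways in which Step 2 can end, each with its own marked set, and to check that the probability of each is carried by that set.

Fix sets $\emptyset=K_0\subsetneq\dots\subsetneq K_j\subseteq X$ with $|K_j|\le m$. Let $I_j$ be the indicator that $L_i=K_i$ for all $i\le j$ and that none of $K_0,\dots,K_{j-1}$ is full. Let $I_j'$ be the indicator that, in addition, $K_j$ is not full. The probability of entering stage $j$ with this chain is $(1-\varepsilon)^jI_j$.

We claim that $I_j$ and $I_j'$ are carried by $K_j$. Suppose one of them equals $1$, and make an improvement for a player $z\notin K_j$. If $z\in X$, then $z$ had no defeats against $K_j$. If $z\in D$, then no result within $X$ changes. In both cases $K_j$ is still closed in $X$ and has the same closed subsets. The sets $D(K_i)$ can only lose the element $z$, so no $K_i$ becomes full. This proves the claim.

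Apart from the constant factor $(1-\varepsilon)^j$, the ways of ending at stage $j$ have the following probabilities.

\smallskip\emph{Case (A), marking $K_j\cup Q$.} The probability is $I_j$ times the indicator that $Q$ consists of the $s-|K_j|$ lowest-numbered members of $D(K_j)$. An improvement for $z\notin K_j\cup Q$ can only remove $z$ from $D(K_j)$, so this is carried by $K_j\cup Q$.

\smallskip\emph{Case (B), marking $K_j=X$.} The probability is $I_j'$.

\smallskip\emph{An overrun ticket $(A,g)$, marking $K_j\cup A$.} Cases (C) and (D) treat this ticket alike. So the probability is $I_j'\,g$, which is carried by $K_j\cup A$.

\smallskip\emph{A ballast ticket $(A,g)$, marking $K_{j+1}\cup A$.} Here we fix one more set $K_{j+1}\supsetneq K_j$ in the chain, with $|K_{j+1}|\le m$. The probability is $I_{j+1}\,g$, which is carried by $K_{j+1}\cup A$.

\smallskip\emph{A complete ticket $(A,g)$, marking $Z\cup A$.} Suppose $I_j'\,g>0$. The set $L_{j+1}\setminus L_j$ is non-empty and closed in $Y$, so it contains $v$ by Lemma \ref{lem:tickets}(c). Thus $L_{j+1}$ is the smallest set closed in $X$ which contains $K_j\cup\{v\}$. It follows that the growth of $K_j\cup\{v\}$ reaches size $m+1$ if and only if we are in case (C). So we may take $|Z|=m+1$, and the probability is
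\[
I_j'\,g\cdot\ind{K_j\cup\{v\}\text{ grows to }Z}.
\]
Suppose the last indicator equals $1$, and make an improvement for $z\notin Z$. At each step of the growth, this can only remove $z$ from the list of players eligible to be added. As $z$ was never chosen, the same choices are made as before. The indicator is therefore carried by $Z$, and the product is carried by $Z\cup A$.
\end{proof}

\begin{proposition}\label{prop:success}
If $C$ is closed in $[n]$ and $|C|=s$, then the Reserve Rule eliminates $C$ with probability at least
\begin{equation}\label{eq:success}
\varphi(\rho)-\Prob\big(\mathrm{Bin}(s,\rho)<t+2\big)-s\varepsilon.
\end{equation}
\end{proposition}

\begin{proof}
Suppose that
\par (1) every reserve in $C$ lost to some non-reserve in $C$, and
\par (2) $|C\cap D|\ge t+2$.

\noindent The set $C\setminus D$ is closed in $X$, so it equals $L_j$ for some $j\le s$. By (2), $|L_j|\le m$. By (1), $D(L_j)=C\cap D$, so $L_j$ is full. No earlier $L_i$ is full, because $L_i\cup D(L_i)$ is a proper subset of $C$. Hence stage $j$ is entered with probability $(1-\varepsilon)^j\ge1-s\varepsilon$, and then $C$ is marked.

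It remains to show that (1) has probability at least $\varphi(\rho)$. Let $\ell_v$ be the number of defeats of $v\in C$ within $C$. The event that $v$ does not violate (1) has probability $1-\rho^{1+\ell_v}$, and is decreasing in $D$. By Harris's inequality \cite{Har}, decreasing events in a product space are positively correlated. So (1) has probability at least $\prod_{v\in C}(1-\rho^{1+\ell_v})$.

Any $i$ of the numbers $\ell_v$ have sum at least $\binom i2$, with equality when $i=s$. Thus they are majorized by $(0,1,\dots,s-1)$. The function $x\mapsto\ln(1-\rho^{1+x})$ is concave, so by Karamata's inequality the product is at least $\prod_{i=1}^s(1-\rho^i)\ge\varphi(\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Let $c(n,s)$ be the largest number $c$ for which some honest elimination rule with $N=1$ eliminates the closed $s$-element set with probability at least $c$, at every table which has one. The maximum exists by compactness. Renaming the players at random preserves this guarantee, so there is an anonymous optimal rule.

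For odd $N$, apply this rule to the table of majority results. An improvement for a player either leaves the majority table unchanged or improves it for the same player, so honesty is preserved. If $P\in\mathcal{D}_n$ and $i\le k<j$, then $p_{ij}\ge p_{k,k+1}\ge\frac12$. By Hoeffding's inequality \cite{Hoe}, the set $[n]\setminus[k]$ fails to be closed in the majority table with probability at most $ks\exp(-2N(p_{k,k+1}-\frac12)^2)$. This proves the first assertion.

To estimate $c(n,s)$, use the Reserve Rule with $t=\lceil\log_2(s^2(n+1))\rceil$. Then $t=O(\log n)$ and $s\varepsilon\le1/s$. If $s\ge16(t+2)$, take $\rho=8(t+2)/s\le\frac12$. We have $1-\varphi(\rho)\le\sum_{i\ge1}\rho^i\le2\rho$. By Chernoff's bound, the binomial term in \eqref{eq:success} is at most $e^{-s\rho/8}=e^{-(t+2)}\le1/s$. Hence
\[
c(n,s)\ge1-\frac{16(t+2)+2}{s},
\]
and this inequality is trivial if $s<16(t+2)$.

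Finally, let $n\to\infty$ with $s\ge\alpha\log_2n$. Then $(t+2)/s\le1/\alpha+o(1)$, so the rule is eventually defined. For any fixed $\rho\in(1/\alpha,1)$ the binomial term tends to zero, and so $c(n,s)\ge\varphi(\rho)-o(1)$. Now let $\rho$ decrease to $1/\alpha$.
\end{proof}

\subsection{Certainty}

Some chance of failure is unavoidable, even far above the threshold. The proof uses a linear functional of the kind known in proof complexity as a design \cite{Bus}.

\begin{proposition}\label{prop:exact}
Let $N=1$ and $k\ge s^2+s$. No honest elimination rule eliminates the closed $s$-element set with probability one whenever there is such a set.
\end{proposition}

\begin{proof}
Suppose $f$ does so, and that $f_E(R)>0$. Then fewer than $s$ players outside $E$ lost to all of $E$. Otherwise we could make $s$ of them into a closed set $E'$ by changing only results outside $E$, and we would have $f_{E'}=1$ while still $f_E>0$. So more than $s^2$ players outside $E$ beat someone in $E$, and some $e\in E$ lost to at least $s+1$ players outside $E$.

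Let $z_{ab}=1-z_{ba}$ be the indicator that $a$ beat $b$. Call a product of these variables, over distinct pairs, a \emph{star product} if there is an $s$-element set $E$ which meets all the pairs, and an $e\in E$ for which the product includes $s+1$ factors $z_{ve}$ with $v\notin E$. Write $f_E$ as a multilinear polynomial in the variables $z_{ve}$ with $v\notin E$, $e\in E$, and $z_{ee'}$ with $e<e'$ in $E$. The coefficient of a monomial is an alternating sum of values of $f_E$ at points where all variables not in that monomial are zero. By the first paragraph, only star products can occur.

For each graph $H$ on $[n]$, let $m_H=\prod z_{ab}$, where each edge $ab$ is oriented so that $b$ has the larger degree in $H$, with ties broken by number. Up to sign and terms of lower degree, $m_H$ is the usual monomial on the edges of $H$. So the $m_H$ form a basis for the functions on tables. Let $\psi(g)$ be the coefficient of $m_\emptyset=1$ when $g$ is expanded in this basis.

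We claim that $\psi$ vanishes on star products. Take one, with graph $H$. Vertices outside $E$ have degree at most $s$, and $e$ has degree at least $s+1$. So the $s+1$ factors $z_{ve}$ are oriented as in $m_H$. Substitute $z_{ba}=1-z_{ab}$ in every wrongly oriented factor. The result is $\pm m_H$ plus a linear combination of star products with fewer factors, and the claim follows by induction. But now $1=\psi(1)=\sum_E\psi(f_E)=0$, a contradiction.
\end{proof}

\section{Qualifying on Points}\label{sect:points}

After a single round-robin there is usually no closed set of the right size, and real competitions simply take the highest scorers. In this section $N=1$. Let $\score(v)$ be the number of matches won by $v$, and let $\score(A)=\sum_{v\in A}\score(v)$. The \emph{deficit} of an elimination rule is the maximum, over all tables, of
\[
\E\,\score(E)-\min_{|C|=s}\score(C),
\]
where $E$ is the eliminated set. This is the amount by which the expected total score of the field falls short of that of the $k$ highest scorers. Put
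\[
\lambda=\ln\frac{en}{s},\qquad\kappa=\min\Big\{1,\Big(\frac\lambda s\Big)^{1/3}\Big\}.
\]

\begin{theorem}\label{thm:points}
(i) There is an anonymous and honest league tournament with deficit at most $6ns\kappa$.

(ii) For each $\eta\in(0,1)$ there is a $c_\eta>0$ such that, if $n$ is sufficiently large and $\eta n\le k<n$, then every honest league tournament has deficit at least $c_\eta ns\kappa$.
\end{theorem}

For $k=n/2$, the least possible deficit is thus $\Theta(n^{5/3})$, or $\Theta(n^{2/3})$ per qualifier. The rule in (i) adapts the sampling mechanism of Caragiannis, Christodoulou and Protopapas \cite{CCP}, which selects one winner impartially with additive loss $O(n^{2/3}\ln^{1/3}n)$. The main point is (ii), which says that no honest rule does essentially better.

\begin{proof}[Proof of (i)]
If $\kappa=1$, draw lots. Otherwise $s\kappa=s^{2/3}\lambda^{1/3}\ge1$, and $y=\lceil s\kappa\rceil$ satisfies $y\le s$, $y\le2s\kappa$ and $y\kappa^2\ge\lambda\ge1$.

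\medskip\noindent{\sc The Sample Rule:} Choose a uniformly random set $Y$ of $y$ players. Eliminate $Y$, together with the $s-y$ other players who have the fewest wins against $Y$, breaking ties by number.

\medskip
An improvement for a survivor can raise his own number of wins against $Y$, and changes nobody else's. So it does not change the outcome, and the rule is honest.

Let $a_v=\score(v)/n$, let $\hat a_v$ be the number of wins of $v$ against $Y$ divided by $y$, and put $\xi_v=|\hat a_v-a_v|$. Hoeffding's inequality for sampling without replacement \cite{Hoe} gives $\Prob(\xi_v>z)\le2e^{-2yz^2}$. Therefore
\[
\E(\xi_v-\kappa)^+\le2e^{-2y\kappa^2}\int_0^\infty e^{-2yz^2}\,dz\le\frac{2e^{-2\lambda}}{\sqrt y}\le\frac{s\kappa}n.
\]
The quantity $\Xi=\max_{|A|\le s}\sum_{v\in A}\xi_v$ is at most $s\kappa+\sum_v(\xi_v-\kappa)^+$, so $\E\,\Xi\le2s\kappa$. Let $C$ be an $s$-element set of least score, and choose $C'\subseteq C\setminus Y$ of size $s-y$. The sum of $\hat a_v$ over $E\setminus Y$ is at most the sum over $C'$. Hence
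\[
\score(E)-\score(C)\le ny+\score(E\setminus Y)-\score(C')\le n(y+2\Xi),
\]
which has expectation at most $6ns\kappa$. Renaming the players at random makes the rule anonymous.
\end{proof}

For the lower bound, we arrange that the borderline players differ only in their results against a group of strong players. An honest rule can then tell them apart only by eliminating many of the strong players.

\begin{proof}[Proof of (ii)]
Split $[n]$ into a set $U$ of size $k/2$ and its complement $V$. Put
\[
\theta=\frac s{|V|},\qquad\gamma=\frac\eta{56},\qquad\delta=\gamma\kappa.
\]
Then $1-\theta\ge\eta/2$ and $\theta\le2s/n=2e^{1-\lambda}$. Let $W$ contain each member of $V$ independently with probability $\theta$. Given $W$, form a random table with independent results, as follows. A member of $V\setminus W$ beats a member of $U$ with probability $\frac14$, and a member of $W$ does so with probability $\frac14-\delta$. Matches within $U$ and within $V$ are decided by fair coins. Let $E$ be the set eliminated by an honest rule $f$.

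Given $W$, all members of $V\setminus W$ have the same expected score $b$. Members of $W$ have expected score $b-\delta k/2$, and members of $U$ at least $b+n/4$. By Hoeffding's inequality, the largest deviation of a score from its conditional mean has expectation $O(\sqrt{n\log n})$. Compare $E$ with an $s$-element subset of $V$ containing as much of $W$ as possible. We find that the deficit is at least
\begin{equation}\label{eq:deficit}
\frac n4\,\E|E\cap U|+\frac{\delta k}2\Big(\E\min\{|W|,s\}-\E|E\cap W|\Big)-O\big(s\sqrt{n\log n}\big).
\end{equation}
The first two terms are non-negative. The last is $o(ns\kappa)$, since $\kappa\ge n^{-1/3}$.

Call a set \emph{heavy} if it has more than $s\kappa$ members in $U$, and \emph{light} otherwise. If $E$ is heavy with probability at least $\gamma$, then the first term of \eqref{eq:deficit} is at least $\gamma ns\kappa/4$ and we are done. Assume from now on that this probability is less than $\gamma$. We will show that
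\begin{equation}\label{eq:miss}
\E|E\cap W|\le s(\theta+7\gamma).
\end{equation}

Fix $v\in V$. Let $\E_0$ and $\E_1$ denote expectation conditional on $v\notin W$ and on $v\in W$, and let $q_0$ and $q_1$ be the corresponding probabilities that $v$ is eliminated. Let $x$ record the results of $v$ against $U$. Under both conditions, the other results are independent of $x$ and have the same distribution. In the notation of Lemma \ref{lem:junta},
\[
q_1-q_0=\sum_{F\not\ni v}(\E_1d_F-\E_0d_F),
\]
where $F$ runs over $s$-element sets. Each term equals $\E_0f_F-\E_1f_F$, and so is at most $\E_0f_F$. The heavy sets therefore contribute at most $\gamma/(1-\theta)$.

For light $F$, let $\Lambda_F$ be the likelihood ratio of the coordinates of $x$ in $F\cap U$, under the condition $v\in W$ relative to $v\notin W$. Then $\E_1d_F=\E_0(d_F\Lambda_F)$. Using $s\kappa^3\le\lambda$ and then the convexity of the exponential function, we get
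\[
\E_0(\Lambda_F-1)^2=\Big(1+\frac{16\delta^2}3\Big)^{|F\cap U|}-1\le e^{6\gamma^2\lambda}-1\le6\gamma^2e^\lambda=:\chi.
\]
Recall that $d_F^2\le d_F\,f_F(\mathbf 1)$, that $f_F(\mathbf 1)$ does not depend on $x$, and that $\sum_Ff_F(\mathbf 1)\le1$. Also $\sum_{F\not\ni v}\E_0d_F\le q_0$ by Lemma \ref{lem:junta}. Summing over light $F\not\ni v$, the Cauchy--Schwarz inequality gives
\[
\sum_F\E_0\big(d_F(\Lambda_F-1)\big)\le\Big(\sum_F\E_0d_F\Big)^{1/2}\Big(\sum_F\E_0f_F(\mathbf 1)\cdot\E_0(\Lambda_F-1)^2\Big)^{1/2}\le\sqrt{\chi q_0}.
\]
Let $\bar q=(1-\theta)q_0+\theta q_1$ be the unconditional probability that $v$ is eliminated. Combining the two contributions,
\[
q_1-\bar q=(1-\theta)(q_1-q_0)\le\gamma+\sqrt{\chi\bar q}.
\]
The average of $\bar q$ over $v\in V$ is at most $s/|V|=\theta$, and $\E|E\cap W|$ is $s$ times the average of $q_1$. By concavity, $\E|E\cap W|\le s(\theta+\gamma+\sqrt{\chi\theta})$. Since $\chi\theta\le12e\gamma^2\le36\gamma^2$, this proves \eqref{eq:miss}.

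Finally, $|W|$ has mean $s$ and variance at most $s$, so $\E\min\{|W|,s\}\ge s-\frac12\sqrt s$. For large $n$ we have
\[
1-\theta-\frac1{2\sqrt s}\ge\frac\eta4.
\]
Indeed, if $s\ge4/\eta^2$ this follows from $1-\theta\ge\eta/2$, and otherwise it follows from $\theta\le2s/n\le\frac14$. As $7\gamma=\eta/8$, the expression in parentheses in \eqref{eq:deficit} is at least $\eta s/8$. The second term of \eqref{eq:deficit} is then at least $\gamma\eta^2ns\kappa/16$, which completes the proof.
\end{proof}

\section{Final Remarks}\label{sect:final}

We have found that, ahead of a balanced knockout, an honest league has very little freedom to seed the players, but can choose them accurately provided it eliminates many more than $\log n$ of them. We end with some comments on the assumptions behind this.

The absence of byes matters. With three players, give a bye to a highest scorer in a round-robin, with ties broken by lot. Without the bye, player $1$ wins with probability $p_{12}p_{13}$, whichever opponent receives it. With the bye, he wins with probability $p_{23}p_{12}+p_{32}p_{13}$, which is at least as large. So this tournament is symmetric and honest, although its draw depends on the results. We have also not treated knockouts which are re-drawn after each round.

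Our positive results satisfy a strong form of honesty, but the negative results for $s\ge1$ have a narrower scope than Theorem \ref{thm:noseed}. They rely on Theorem \ref{thm:char}, which concerns leagues played in random order and uses the definition of honesty in \cite{HMW} for all matrices, including intransitive ones. We do not know whether they survive if the schedule may be adaptive, or if honesty is required only for renamed doubly monotonic matrices.

The Reserve Rule is meant to locate a limit on what is possible, and we claim nothing about the quality of its choice when there is no closed $s$-element set. The Sample Rule is much simpler, though it can eliminate the league leader by lot. Three quantitative problems remain.

\begin{question}
Let $c(n,s)$ be the optimal guarantee defined in the proof of Theorem \ref{thm:main}(ii). If $s\sim\alpha\log_2n$ with $\alpha>1$ fixed, does $c(n,s)$ converge, and can the limit be $1$?
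\end{question}

\begin{question}
Is $c(n,s)=1$ when $s$ is large enough compared with $k$? By Proposition \ref{prop:exact}, this requires $s^2+s>k$.
\end{question}

\begin{question}
What is the least deficit of an honest league tournament when $k=o(n)$? In particular, is it bounded when $k=2$, so that the league is followed by a single final?
\end{question}

\end{document}
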